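# How Fast Can a Harmless Overload Control Respond?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any number of many-server queues with exponential service and patience times, fixed staffing of order $n$, and arbitrary sharing links. Agents serve customers of other systems more slowly than their own, so help can reduce throughput. Call a control *$\varepsilon$-harmless* if, for every arrival sequence and at every time, its expected number of completed services falls short of that without sharing by at most $\varepsilon$ per arrival, even if the links are cut without warning. We construct a control that is $\varepsilon$-harmless for every $n$ and does not know the arrival rates.

Now let $\varepsilon\to0$ and $n\varepsilon\to\infty$. Suppose that a Poisson load begins under which no system is exactly critical and some overloaded system is linked to an underloaded one. The control reaches the optimal fluid throughput by time $(1+o(1))\gamma^{-1}\log(1/\varepsilon)$, where $\gamma$ solves an explicit quadratic equation. It then adapts to a change of load at an exponential rate independent of $\varepsilon$. Every harmless control needs time of order $\log(1/\varepsilon)$. The constant $\gamma^{-1}$ is optimal if customers are served no faster away than at home and the overloaded systems have the same helpers at the same rates. The last condition is automatic when only one system is overloaded.

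## 1. Introduction

### 1.1. Help That Can Hurt

Large service systems that normally run separately, such as call centers, may agree to take each other's customers during an overload. Such help is a commitment. A shared customer holds an agent for longer than one of the agent's own customers would, and service cannot be interrupted. If the overload moves to the helping system, the network can serve fewer customers than it would have served without the agreement.

A manager would therefore like two assurances. Sharing should deliver its full benefit in a lasting overload, and no pattern of demand should make it appreciably worse than not sharing. This paper determines how far the two are compatible.

### 1.2. Threshold Controls and Congestion Collapse

For two systems (the X model), Perry and Whitt [10] proposed a queue-ratio control with activation thresholds, and they proved its fluid limit in [11]. In [12] they observed that, after an overload switches direction, this control needs time of order $\log n$ to recover. They added release thresholds, obtaining the FQR-ART control. They also found that poorly chosen thresholds produce lasting oscillations and a loss of throughput, called congestion collapse. They proved in [13] that such oscillations occur in the fluid limit.

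The remedy in [12] is to raise the activation thresholds and to test the choice numerically on given arrival patterns. That gives no guarantee for other patterns. The paper also names the extension to more than two systems as the most important open direction for applications, and singles out the case of one overloaded system with several helpers.

### 1.3. New Contribution: The Price of Ruling Out Collapse

We take throughput as the criterion and require protection against all arrival patterns at once. Staffing is fixed, and service and patience times are exponential. There are three contributions.

**(i) A guarantee for every network.** Our control keeps an account of what sharing has earned, net of a bound on the damage that past decisions can still cause. Every transfer must be paid for from this account. The control is $\varepsilon$-harmless at every scale $n$ (Theorem 1).

**(ii) Full benefit and rapid recovery.** Let $\varepsilon\to0$ with $n\varepsilon\to\infty$, and consider an overload in which sharing is useful and no system is exactly critical. The account then grows exponentially, and the control attains the optimal fluid throughput by time $(1+o(1))\gamma^{-1}\log(1/\varepsilon)$ (Theorem 3). When system 2 helps system 1, $\gamma$ is the positive root of

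$$
\frac{\mu_{2,2}}{\mu_{1,2}}\,\frac{\gamma}{\gamma+\mu_{1,2}}+\frac1{\rho_1}\,\frac{\gamma}{\gamma+\theta_1}=1 .
$$

Here $\mu_{i,j}$ is the service rate of class $i$ in pool $j$, while $\rho_1>1$ and $\theta_1$ are the traffic intensity and abandonment rate of class 1. If the overload then ends or switches direction, the control adapts in time of order one (Theorem 5).

**(iii) A limit on all controls.** Under any harmless control, sharing can grow at most exponentially from a level of order $n\varepsilon\log(1/\varepsilon)$ (Theorem 2). Thus no thresholds of order $n$ or smaller make FQR-ART harmless for small $\varepsilon$. Under the uniformity condition of §2.2, no harmless control improves on $\gamma$ (Theorem 4). That condition holds for a single overloaded system in any network in which customers are served no faster away than at home.

### 1.4. Other Related Literature

**Routing with unknown rates.** Bassamboo, Harrison and Zeevi [1] estimate arrival rates and re-solve a linear program. The second mode of our control is of this type. Stolyar and Tezcan [15] maximize long-run reward in overload by shadow routing, and Stolyar and Yudovina [16] show that natural balancing rules can be unstable. Chen, Dong and Shi [3] use forecasts to route during surges. These papers do not seek a guarantee against no sharing that holds for all arrival sequences.

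**Loss networks.** Trunk reservation is the classical protection against inefficient alternative routing [7]. Sibal and DeSimone [14] choose reservation levels so that alternative routing improves on single-path routing under Poisson traffic assumptions. Their aim is the closest to ours, but our arrivals are arbitrary.

**Guarantees relative to a baseline.** Risking only accumulated gains is the idea behind portfolio insurance [2], prediction without loss [6] and conservative learning [4, 17]. Yang et al. [18] also hold a reserve for the future effects of past actions. We borrow that principle. The new elements are the reserve appropriate to a queueing network, the growth rate it permits, and the matching bound for all controls.

### 1.5. Organization of the Rest of the Paper

In §2 we define the model and the control and state the results. In §3 we prove the general speed limit, and in §4 we prove harmlessness. Response and recovery are treated in §5, and the sharp bound in §6. We give a numerical example in §7 and conclude in §8.

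## 2. The Network Model

There are $N$ systems. System $i$ has a queue for class $i$ and a pool of $M_i=nm_i$ agents, where $m_i>0$ and $M_i$ is an integer. Class-$i$ customers abandon the queue at rate $\theta_i>0$ and are served in pool $i$ at rate $\mu_i>0$.

A *link* $a=(k,j)$, $k\ne j$, allows class $k$ to be served in pool $j$ at rate $\mu_a>0$. The set of links is nonempty and otherwise arbitrary. We write $\mathrm{out}(k)$ for the links of class $k$ and $\mathrm{in}(j)$ for the links into pool $j$. As in [12, §4], sharing is inefficient:

$$
R_a\equiv\mu_j/\mu_a>1\qquad\text{for every link }a=(k,j).
$$

Put $R=\max_aR_a$. Service and patience times are independent and exponential, and service is not interrupted. A *transfer* is the start of a service on a link.

Let $Q_i$ be the length of queue $i$, $Z_i$ the number of class-$i$ customers in pool $i$, and $Y_a$ the number in service on link $a$. The head count and the slowdown at system $i$ are

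$$
X_i=Q_i+Z_i+\sum_{a\in\mathrm{in}(i)}Y_a,\qquad U_i=\sum_{a\in\mathrm{in}(i)}(\mu_i-\mu_a)Y_a .
$$

### 2.1. Harmless Controls

A *scenario* specifies the arrival epochs of each class and a *cut time* in $[0,\infty]$, from which on no transfer can be made. Batches are allowed, and bounded intervals contain finitely many arrivals. Random scenarios are independent of all other randomness and have finite mean arrival counts.

A control decides when and where waiting customers start service. It may randomize, idle agents and use the whole past. It does not see the future of the scenario or residual service and patience times. The network starts empty unless we say otherwise.

Let $A(t)$ and $D(t)$ count all arrivals and all service completions up to time $t$. A superscript $0$ refers to *no sharing*, under which each pool serves its own class and never idles while that class waits. The *gain* of a control is

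$$
G(t)=E D(t)-E D^0(t).
$$

**Definition.** A control is *$\varepsilon$-harmless* if $G(t)\ge-\varepsilon A(t)$ for every deterministic scenario and every $t$. It is *weakly $\varepsilon$-harmless* if this holds for scenarios without a cut.

For random scenarios the same bound follows with $EA(t)$. With finitely many arrivals, letting $t\to\infty$ shows that the expected fraction who abandon exceeds that under no sharing by at most $\varepsilon$. The cut represents a failed connection or the end of the agreement.

Throughout, $0<\varepsilon\le e^{-1}$ and $\ell=\log(1/\varepsilon)$. The positive constants $C$ and $c$ may change from line to line. They do not depend on $n$, $\varepsilon$, $t$ or the control.

### 2.2. Overload Incidents

The *load* $\lambda\in\mathbb R_+^N$ is the scenario with independent Poisson arrivals at rates $n\lambda_i$ and no cut. Without sharing, the fluid throughput is $r^0=\sum_i\min\{\lambda_i,\mu_im_i\}$. The optimal fluid throughput $r^*$ is the value of the linear program

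$$
\max_{z,y\ge0}\ \sum_i\mu_iz_i+\sum_a\mu_ay_a\quad\text{subject to}\quad
\mu_iz_i+\sum_{\mathrm{out}(i)}\mu_ay_a\le\lambda_i,\quad z_i+\sum_{\mathrm{in}(i)}y_a\le m_i\quad\text{for all }i. \tag{1}
$$

Put $\Delta=r^*-r^0$, and let $\alpha^*=\sum_i\lambda_i-r^*$ be the smallest fluid abandonment rate.

Let $y^*(\lambda)$ be the vector $y$ of least Euclidean norm among optimal solutions. The optimal set of a bounded linear program is Lipschitz in the right-hand side, in the Hausdorff metric, wherever the program is feasible [5, 8]. Hence $y^*$ is continuous. It vanishes when $\Delta=0$.

Let $\rho_i=\lambda_i/(\mu_im_i)$, $\mathcal O=\{i:\rho_i>1\}$ and $\mathcal U=\{i:\rho_i<1\}$. We call $\lambda$ an *incident* if no $\rho_i$ equals 1 and the set $\mathcal E^*$ of links from $\mathcal O$ to $\mathcal U$ is nonempty. Then $\Delta>0$.

For $a=(k,j)$ and $h\in[0,1]$, let $\gamma_a(h)$ be the positive root $s$ of

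$$
R_a\frac{s}{s+\mu_a}+h\,\frac{s}{s+\theta_k}=1. \tag{2}
$$

The left side increases from $0$ to $R_a+h>1$, so the root is unique. It is continuous and decreasing in $h$. Define

$$
\gamma=\max_{a=(k,j)\in\mathcal E^*}\gamma_a(1/\rho_k),\qquad
\bar\gamma=\max_a\gamma_a(0)=\max_a\frac{\mu_a}{R_a-1}. \tag{3}
$$

Equation (2) can be read as a break-even condition. Suppose the incident ends at rate $s$, at which moment class $k$ stops arriving and pool $j$ is flooded. A transfer yields one completion. With probability $s/(s+\mu_a)$ the customer is still in service at the end, and then displaces $R_a$ others on average. With probability $s/(s+\theta_k)$ the customer would still have been waiting at home, and would then have been served with probability about $1/\rho_k$.

An incident is *uniform* if:

- **(U1)** $\mu_a\le\mu_k$ for every link $a=(k,j)$;
- **(U2)** for each $j\in\mathcal U$, either no overloaded class has a link to $j$, or all do and these links have the same rate.

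Condition (U2) holds whenever just one system is overloaded. It also holds for every incident in a complete network whose link rates depend only on the helping pool.

### 2.3. The Proposed Account Control

Without sharing, a system holding $x$ customers has completion and departure rates

$$
f_i(x)=\mu_i\min\{x,M_i\},\qquad d_i(x)=f_i(x)+\theta_i(x-M_i)^+ .
$$

Put $h_i(x)=f_i(x)/d_i(x)$, with $h_i(0)=1$, and $H_i(x)=\sum_{l=1}^xh_i(l)$. The function $h_i$ is nonincreasing and takes values in $(0,1]$.

**The shadow counts.** The controller simulates the no-sharing head counts $X_i^0$. Each class-$i$ arrival raises $X_i^0$ by one. Let

$$
\delta_i=\theta_iQ_i+\mu_iZ_i+\sum_{\mathrm{in}(i)}\mu_aY_a
$$

be the real departure rate from system $i$. At each such departure, $X_i^0$ is lowered by one with probability $\min\{1,d_i(X_i^0)/\delta_i\}$. It is also lowered on its own at rate $(d_i(X_i^0)-\delta_i)^+$. Its total departure rate is then $d_i(X_i^0)$, so it has the no-sharing law.

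**The reserve.** Define

$$
L=\sum_a(R_a-1)Y_a+\sum_i\bigl(H_i(X_i^0)-H_i(X_i)\bigr)^+ . \tag{4}
$$

The first sum covers the capacity that shared customers may still waste. The second covers customers whom the systems might have served without help. Starting a service in the customer's own pool does not change $L$.

**The account.** Let $\mathcal GL$ be the drift of $L$ due to real and shadow departures, and put

$$
I=\sum_i\mu_iZ_i+\sum_a\mu_aY_a-\sum_if_i(X_i^0)-\mathcal GL .
$$

The account $K$ starts at $0$ and changes at rate $I$ between events. Each arrival adds $\varepsilon$. At each arrival and each transfer, the resulting jump of $L$ is subtracted from $K$. With $\kappa=\ell^{1/3}$, any surplus above $R+2\kappa n$ is discarded.

**The two modes.** The control starts in *cautious mode*. It activates *full mode* when $K\ge R+\kappa n$, and returns to cautious mode when $K\le R$. Thus the activation and release thresholds apply to the account. Arrivals and service starts are processed one at a time, and no transfer is made after a cut.

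- *Cautious mode.* Idle agents first take waiting customers of their own class. Among links $a=(k,j)$ with $Q_k>0$ and an idle agent in pool $j$, select one with the largest $\gamma_a(h_k(X_k))$. Make a transfer on it whenever $K\ge R$ and $Y_a<n/\kappa$.
- *Full mode.* Let $n\hat\lambda$ be the vector of arrival counts in the last completed unit period; these counts are kept in both modes, and are initially zero. Set quotas $w_a=\lfloor ny_a^*(\hat\lambda)\rfloor$ and $w_j=M_j-\sum_{\mathrm{in}(j)}w_a$. An idle agent takes a waiting customer whenever the corresponding count, $Y_a$ or $Z_j$, is below its quota.

Ties are broken in a fixed order.

### 2.4. Main Results

The first two results hold at each fixed scale.

**Theorem 1 (no harm).** *For every network, every $n$ and every $0<\varepsilon\le e^{-1}$, the account control is $\varepsilon$-harmless. It remains so if any other routing rule is used in full mode.*

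**Theorem 2 (speed limit).** *Let $1/n\le\varepsilon\le e^{-1}$. In every scenario without a cut, every weakly $\varepsilon$-harmless control satisfies*

$$
\max\Bigl\{G(t),\ \sum_a(R_a-1)EY_a(t)\Bigr\}\le\varepsilon\bigl(EA(t)+Cn\ell\bigr)e^{\bar\gamma t},\qquad t\ge0,
$$

*where $C$ depends only on the network.*

The other results concern a fixed network in the regime

$$
n\to\infty,\qquad\varepsilon\to0,\qquad n\varepsilon\to\infty. \tag{5}
$$

The permitted loss per unit time, which is of order $n\varepsilon$, may thus grow arbitrarily slowly. An *initial state of order $n$* is any state of the network and controller in which all $X_i$ and $X_i^0$ are $O(n)$.

**Theorem 3 (response).** *Assume (5). Let the account control face an incident $\lambda$ from an initial state of order $n$, and let $1/\gamma<u<u'$. With probability tending to one, throughout $[u\ell,u'\ell]$ the control is in full mode, $K\ge\kappa n/2$, and*

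$$
n^{-1}\sum_i\theta_iQ_i\le\alpha^*+o(1).
$$

*From the empty state, for every $u>0$,*

$$
\liminf\frac{G(u\ell)}{n\ell}\ge\Delta\,(u-1/\gamma)^+ . \tag{6}
$$

**Theorem 4 (optimality).** *Assume (5), and let $\lambda$ be a uniform incident. Every sequence of $\varepsilon$-harmless controls, even one designed for this $\lambda$, satisfies*

$$
\limsup\frac{G(u\ell)}{n\ell}\le\Delta\,(u-1/\gamma)^+,\qquad u>0, \tag{7}
$$

*and $G(u\ell)=o(n)$ for $u<1/\gamma$. If no link enters an overloaded pool, weak harmlessness suffices. For arbitrary incidents and weakly harmless controls, both conclusions hold with $\bar\gamma$ in place of $\gamma$.*

For a uniform incident, (6) and (7) identify the best gain that a harmless control can achieve. One control attains it for all such incidents and all $u$.

**Theorem 5 (rapid recovery).** *Assume (5). Start the account control in a state of order $n$, in full mode, with $K\ge\kappa n/2$. Let $\lambda$ be any load, critical or not. There are $C,c>0$ such that, for each fixed $T$, with probability tending to one, for all $t\le T$ and all links $a$,*

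$$
n^{-1}\sum_i\theta_iQ_i(t)\le\alpha^*+Ce^{-ct}+o(1),\qquad
n^{-1}Y_a(t)\le y_a^*(\lambda)+Ce^{-ct}+o(1).
$$

Theorem 3 delivers such a starting state. Theorem 5 therefore covers both situations studied in [12]: a return to normal loading, where $y^*=0$, and a switch in the direction of the overload.

## 3. The Need to Start Slowly

### 3.1. A Single System

**Lemma 1.**

*(a) Under any control, the expected number of class-$i$ completions in pool $i$ by time $t$ is at most that under no sharing.*

*(b) If system $i$ receives no arrivals or transfers after time $t$, the expected number of later completions in pool $i$ is at most $EH_i(X_i(t))$. Equality holds under no sharing.*

*(c) Let an isolated system have Poisson arrivals at rate $n\lambda_i$ and a deterministic initial count $x(0)=O(n)$. If $\dot x=n\lambda_i-d_i(x)$, then $E(X_i^0(t)-x(t))^2\le Cn$ for all $t$.*

*Proof.* We drop the index $i$.

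(a) Let $J=Q+Z$. Couple $X^0$ to $J$ as in §2.3, using the departure rate $\mu Z+\theta Q$. Consider the process

$$
\int_0^t\bigl(\mu Z-f(X^0)\bigr)+(J(t)-X^0(t))^+ .
$$

Arrivals leave it unchanged, and transfers cannot raise it. Note that $\mu Z\le f(J)$ and $Q\ge(J-M)^+$.

- If $J>X^0$, the drift is $\theta((X^0-M)^+-Q)\le0$.
- If $J<X^0$, the drift is $\mu Z-f(X^0)\le0$.
- If $J=X^0$, the last term jumps up at rate $(d(J)-\mu Z-\theta Q)^+\le f(J)-\mu Z$, so the drift is again nonpositive.

The process is a supermartingale starting at zero, which proves (a).

(b) The completion rate is some $f'\le f(X)$, and the abandonment rate is at least $d(X)-f(X)$. The drift of the number of completions plus $H(X)$ is therefore at most $f'(1-h)-(d-f)h\le f-dh=0$. Equality holds under no sharing. Outgoing transfers only lower $H(X)$, and the system eventually empties.

(c) The slope of $d$ is at least $\min\{\mu,\theta\}$, and $Ed(X^0(t))\le Cn$. Hence the mean square error $m(t)$ satisfies $\dot m\le-2\min\{\mu,\theta\}m+Cn$. ∎

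Since $(z-b)^+\le z^2/(4b)$ for $b>0$, part (c) gives

$$
E(M_i-X_i^0(t))^+\le C\ \text{ if }x(t)\ge M_i+cn,\qquad
E(X_i^0(t)-M_i)^+\le C\ \text{ if }x(t)\le M_i-cn. \tag{8}
$$

### 3.2. Two Ways to End an Overload

Write $y_a(t)=EY_a(t)$. We will alter a scenario from time $t$ on, which does not affect earlier decisions. All the means involved are right-continuous with left limits, so it suffices to treat times $t>0$ at which they are continuous.

Let $c_0$ be the smallest of the rates $\mu_i,\mu_a,\theta_i$. Put $T_\varepsilon=\ell/c_0$, so that $e^{-c_0T_\varepsilon}=\varepsilon$.

To *flood* system $i$ is to send it a batch of $2M_i$ customers at time $t$, followed by Poisson arrivals at rate $d_i(2M_i)$ until $t+T_\varepsilon$. To *drain* it is to stop its arrivals at time $t$. Let $\Gamma_i$ be the expected number of completions in pool $i$ during $(t,t+T_\varepsilon]$, minus that under no sharing.

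**Lemma 2.** *Let $n\varepsilon\ge1$. If system $i$ is flooded, then*

$$
\Gamma_i\le-\sum_{\mathrm{in}(i)}(R_a-1)y_a(t)+Cn\varepsilon\ell .
$$

*If it is drained and receives no further transfers, then*

$$
\Gamma_i\le EH_i(X_i(t))-EH_i(X_i^0(t))+\varepsilon EX_i^0(t).
$$

*Proof.* In a flood, $X_i^0$ stochastically dominates the isolated system started at $2M_i$. By (8), its mean completion rate is at least $\mu_iM_i-C$. The controlled completion rate is at most $\mu_iM_i-U_i$, and $y_a(t+t')\ge y_a(t)e^{-\mu_at'}$. Integration over $t'\in[0,T_\varepsilon]$ gives the first bound.

For a drain, use Lemma 1(b). Under no sharing, the expected number of completions after $t+T_\varepsilon$ is at most $EX_i^0(t+T_\varepsilon)\le\varepsilon EX_i^0(t)$. ∎

### 3.3. Proof of Theorem 2

By Lemma 1(a),

$$
G(t)\le\sum_a\mu_a\int_0^ty_a\le\bar\gamma\int_0^t\sum_a(R_a-1)y_a . \tag{9}
$$

Flood every system at time $t$. This adds at most $Cn\ell$ expected arrivals. Weak harmlessness at time $t+T_\varepsilon$ and Lemma 2 give

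$$
\sum_a(R_a-1)y_a(t)\le G(t)+\varepsilon\bigl(EA(t)+Cn\ell\bigr).
$$

Gronwall's inequality bounds the left side, and then (9) bounds $G(t)$. ∎

**Remark 1.** Consider FQR-ART with activation thresholds that are $O(n)$. A class-1 batch of a sufficiently large multiple of $n$ customers fills pool 2 at time $0$. By Theorem 2 with $t=0$, there is $\varepsilon_0>0$ such that this control is not weakly $\varepsilon_0$-harmless for any large $n$. The same holds for every control that, in some scenario, has order $n$ shared customers in expectation at a bounded time after $O(n)$ arrivals.

## 4. Why the Account Control Is Harmless

**Lemma 3.** *An arrival does not raise $L$, and a transfer raises it by at most $R$. In cautious mode,*

$$
I=\sum_i\Bigl[U_i\,h_i(X_i)\mathbf 1_{\{X_i<X_i^0\}}+\bigl(f_i(X_i)-f_i(X_i^0)\bigr)^+\Bigr]\ge0. \tag{10}
$$

*Proof.* A class-$i$ arrival lowers $L$ by

$$
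\bigl(h_i(X_i+1)-h_i(X_i^0+1)\bigr)^+ . \tag{11}
$$

A transfer on $a=(k,j)$ raises $Y_a$ and $X_j$ by one and lowers $X_k$ by one. It therefore raises $L$ by at most $R_a-1+h_k(X_k)\le R$.

In cautious mode, pool $i$ is full whenever $Q_i>0$. Its completion rate is then $f_i(X_i)-U_i$, and $\delta_i=d_i(X_i)-U_i$. The first sum in (4) has drift $-\sum_iU_i$. Writing $F_i=(H_i(X_i^0)-H_i(X_i))^+$, we obtain

$$
I=\sum_i\bigl[f_i(X_i)-f_i(X_i^0)-\mathcal GF_i\bigr].
$$

If $X_i\ge X_i^0$, this inequality survives every departure. Indeed, at equality $\delta_i\le d_i(X_i^0)$, so each real departure is copied by the shadow. Hence $\mathcal GF_i=0$.

If $X_i<X_i^0$, then $X_i\le X_i^0$ after every departure, and so

$$
\mathcal GF_i=-d_i(X_i^0)h_i(X_i^0)+(d_i(X_i)-U_i)h_i(X_i)=f_i(X_i)-f_i(X_i^0)-U_ih_i(X_i).
$$

These two cases give (10). ∎

**Proof of Theorem 1.** In cautious mode, only transfers lower $K$. Each costs at most $R$ and is made only when $K\ge R$. Full mode ends as soon as $K\le R$, and downward jumps are at most $R$. Thus $K\ge0$ at all times, whatever rule is used in full mode.

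Let $V(t)\ge0$ be the total surplus discarded. Let $\mathcal M(t)$ be the sum of the jumps of $L$ at departures, minus $\int_0^t\mathcal GL$. This is a martingale with bounded jumps. The definition of $K$ gives

$$
\bigl[K+V+L\bigr]_0^t=\varepsilon A(t)+\int_0^t\Bigl(\sum_i\mu_iZ_i+\sum_a\mu_aY_a-\sum_if_i(X_i^0)\Bigr)+\mathcal M(t). \tag{12}
$$

From the empty state the left side is nonnegative. The right side has expectation $\varepsilon A(t)+G(t)$. ∎

## 5. Response and Recovery

In this section we assume (5), fix a load $\lambda$, and run the account control from a state of order $n$. We work on $[0,u'\ell]$ for a fixed $u'$. Note that $\ell\le\log n$ for large $n$.

### 5.1. Fluid-Scale Estimates

With probability tending to one there are at most $Cn\ell$ arrivals in this interval, and then all event rates are at most $Cn\ell$. Consider $\mathcal M$ and the compensated counts of arrivals, abandonments, completions of each type, and shadow departures. Stopped if the arrival bound is exceeded, they have variances at most $Cn\ell^2$. By Doob's inequality, the event $\Omega_n$ that all of them stay below $n^{2/3}$ in absolute value has probability tending to one. (See [9] for these standard martingales.)

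Let $\omega(t)$ denote any bound of the form $Ce^{-ct}+o(1)$, where the $o(1)$ is deterministic and uniform in time. We use the following comparison principle.

> **(C)** Suppose that, from time $\tau$ on, $\xi$ equals $\xi(\tau)\le C$ plus the integral of a drift plus an error bounded by $\eta=o(1)$. Suppose that the drift at time $t$ is at most $-c\,\xi(t)+\omega(t-\tau)$ whenever $\xi(t)>0$. Then $\xi(t)\le\omega(t-\tau)$.

To see this, subtract the error and $\eta$ from $\xi$. The result is absolutely continuous, lies in $[\xi-2\eta,\xi]$, and satisfies the differential inequality whenever it is positive.

Define $\bar x_i$ by $d_i(n\bar x_i)=n\lambda_i$.

**Lemma 4.** *The following hold on $\Omega_n$.*

*(i) All head counts are at most $Cn$, and $|X_i^0(t)/n-\bar x_i|\le\omega(t)$.*

*(ii) If the mode is cautious throughout $[\tau,t]$, then $|X_i(t)/n-\bar x_i|\le\omega(t-\tau)$.*

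*(iii) If $\tau\ge2$ and the mode is full throughout $[\tau,t]$, then*

$$
Y_a(t)/n\le y_a^*(\lambda)+\omega(t-\tau),\qquad n^{-1}\sum_k\theta_kQ_k(t)\le\alpha^*+\omega(t-\tau).
$$

*Proof.* Let $S_k=(Q_k+Z_k+\sum_{\mathrm{out}(k)}Y_a)/n$ be the scaled number of class-$k$ customers. Service starts do not change it. Below, $\omega$ abbreviates $\omega(t-\tau)$.

(i) The drift of $S_k$ is at most $\lambda_k-c_0S_k$. Apply (C) to $S_k-\lambda_k/c_0$ and to $\pm(X_i^0/n-\bar x_i)$.

(ii) After any transfer on link $a$ we have $Y_a<n/\kappa+1=o(n)$. If there has been none since $\tau$, then (C) applies to $Y_a/n$. In both cases $Y_a/n\le\omega$. Hence $|X_k/n-S_k|\le\omega$, and the drift of $S_k$ is within $\omega$ of $\lambda_k-d_k(nS_k)/n$. Apply (C) to $\pm(S_k-\bar x_k)$.

(iii) After time 2 we have $\hat\lambda=\lambda+O(n^{-1/3})$. The scaled quotas are therefore within $o(1)$ of

$$
\bar w_a=y_a^*(\lambda),\qquad\bar w_j=m_j-\sum_{\mathrm{in}(j)}\bar w_a .
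$$

Call the amount by which $Y_a/n$ or $Z_j/n$ exceeds its limiting quota its *excess*, and the amount by which it falls short its *deficit*. As in (ii), every excess is at most $\omega$. This proves the first bound.

Put

$$
\bar z_k=\bar w_k+\sum_{\mathrm{out}(k)}\bar w_a,\qquad
\bar r_k=\mu_k\bar w_k+\sum_{\mathrm{out}(k)}\mu_a\bar w_a,\qquad
\bar q_k=\frac{(\lambda_k-\bar r_k)^+}{\theta_k}.
$$

All deficits of class $k$ are at most $\omega$ in each of two cases.

- If $Q_k>0$, each count of class $k$ has reached its quota or belongs to a full pool. In a full pool, total deficit equals total excess.
- If $Q_k=0$ and $S_k\ge\bar z_k$, the total deficit of class $k$ is at most its total excess.

Let $\xi=S_k-\bar z_k-\bar q_k$. Always $Q_k/n\ge\xi+\bar q_k-\omega$. When $\xi>0$ one of the two cases applies, so the drift of $\xi$ is at most

$$
\lambda_k-\bar r_k-\theta_k(\xi+\bar q_k)+\omega\le-\theta_k\xi+\omega .
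$$

By (C), $\xi\le\omega$. The first case then gives $Q_k/n\le\bar q_k+\omega$. Finally $r^*\le\sum_k\min\{\lambda_k,\bar r_k\}$ by (1), so $\sum_k\theta_k\bar q_k\le\alpha^*$. ∎

**Lemma 5.** *Let $\Delta>0$. On $\Omega_n$, for large $n$, if $\tau\ge2$ and the mode is full on $[\tau,t)$, then*

$$
K(t)\ge\min\bigl\{K(\tau)+\tfrac12n\Delta(t-\tau),\ 2\kappa n\bigr\}-Cn .
$$

*Proof.* Let $\tau\le t'\le t$. Completions equal arrivals minus abandonments minus the change in head count. By Lemma 4(i) and (iii), the real completion rate integrates over $[t',t]$ to at least $n(r^*-o(1))(t-t')-Cn$. By Lemma 4(i), the shadow completion rate integrates to at most $n(r^0+o(1))(t-t')+Cn$, and $0\le L\le Cn$.

Thus (12) shows that $K+V$ increases over $[t',t]$ by at least $\frac12n\Delta(t-t')-Cn$. Take $t'$ to be the last time surplus was discarded, or $\tau$ if none was discarded in $[\tau,t]$. ∎

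### 5.2. Exponential Growth of the Account

In cautious mode the amount of sharing is $o(n)$, so it is invisible on the fluid scale. We analyze the unscaled process.

**Lemma 6.** *Let $\lambda$ be an incident, $T_1$ a constant and $1/\gamma<u\le u'$. The probability that the mode is cautious throughout $[T_1,u\ell]$ tends to zero.*

*Proof.* Call a state *regular* if the mode is cautious and all $X_i/n$ and $X_i^0/n$ are within $\eta_n$ of $\bar x_i$. By Lemma 4 we can choose $\eta_n\to0$ so that, on $\Omega_n$, the event in question forces regularity throughout $[\sqrt\ell,u\ell]$.

In a regular state, for large $n$, overloaded systems have queues and underloaded systems have idle agents, in both the real and the shadow network. The links available for selection are exactly those of $\mathcal E^*$. Also $h_k(X_k)=1/\rho_k+o(1)$ for $k\in\mathcal O$. Hence the selected link attains the maximum defining $\gamma$ in (3).

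Fix $s\in(1/u,\gamma)$, and put $P_i=X_i-X_i^0$. For $j\in\mathcal U$, $a\in\mathrm{in}(j)$ and $k\in\mathcal O$, define

$$
b_j=\frac{\mu_j}{s+\mu_j},\qquad b_a=b_j\,\frac{\mu_j-\mu_a}{s+\mu_a},\qquad b_k=\frac{\theta_k}{\rho_k(s+\theta_k)} .
$$

These weights value future income at discount rate $s$. Let

$$
B=\sum_{j\in\mathcal U}\Bigl(b_jP_j^++\sum_{\mathrm{in}(j)}b_aY_a\Bigr)+\sum_{k\in\mathcal O}b_kP_k^-,\qquad
W=K+B+W_0,\qquad W_0=\frac{n\varepsilon\sum_i\lambda_i}{2s}.
$$

*Step 1: transfers do not lower $W$.* A transfer on the selected link $a=(k,j)$ changes $W$ by

$$
-(R_a-1)+b_a+\mathbf 1_{\{P_j<0\}}+b_j\mathbf 1_{\{P_j\ge0\}}-\bigl(h_k(X_k)-b_k\bigr)\mathbf 1_{\{P_k\le0\}} .
$$

We have $b_j<1$, $b_k<1/\rho_k$ and $b_a+b_j=\mu_j/(s+\mu_a)$. The change is therefore at least

$$
1-R_a\frac{s}{s+\mu_a}-\frac1{\rho_k}\,\frac{s}{s+\theta_k}-o(1),
$$

which is positive for large $n$ because $s<\gamma$.

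*Step 2: the drift apart from transfers.* The credits of $\varepsilon$ per arrival contribute $2sW_0$. We compute the rest system by system, using (10) and (11).

Let $j\in\mathcal U$. If $P_j\ge0$, the income rate is $\mu_jP_j$ and the drift of $P_j^+$ is $U_j-\mu_jP_j$. If $P_j<0$, the income rate is $U_j\ge b_jU_j$ and $P_j^+$ cannot fall. In both cases system $j$ contributes at least

$$
(1-b_j)\mu_jP_j^++b_jU_j-\sum_{\mathrm{in}(j)}b_a\mu_aY_a=s\Bigl(b_jP_j^++\sum_{\mathrm{in}(j)}b_aY_a\Bigr).
$$

Let $k\in\mathcal O$. If $P_k\ge0$, its contribution is nonnegative. If $P_k<0$, then $P_k^-$ falls at rate $\theta_kP_k^-+U_k$, and the income rate is $U_kh_k(X_k)$. By (11), arrivals add to the account at the further rate

$$
n\lambda_k\,\frac{\mu_kM_k\,\theta_kP_k^-}{d_k(X_k+1)\,d_k(X_k^0+1)}=(1+o(1))\frac{\theta_k}{\rho_k}P_k^- .
$$

Since $\theta_k/\rho_k-b_k\theta_k=sb_k$ and $b_k<1/\rho_k$, system $k$ contributes at least $(s-o(1))b_kP_k^-+cU_k$.

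The total drift $\mathcal D$ of $W$ thus satisfies

$$
\mathcal D\ge2sW_0+(s-o(1))B+c\sum_{k\in\mathcal O:\,P_k<0}U_k . \tag{13}
$$

Downward jumps come only from decreases in the variables of $B$. By the rates just listed and (13), their total rate is at most $C\mathcal D$.

By (5), $W_0\ge R$ for large $n$. If $K<R$, then (13) gives $\mathcal D\ge(s-o(1))W$. If $K\ge R$ and no transfer is being made, then $Y_a\ge n/\kappa$ on the selected link, so $B\ge W_1\equiv(\min_ab_a)\,n/\kappa$. In all cases

$$
\mathcal D\ge(s-o(1))\min\{W,W_1\}. \tag{14}
$$

*Step 3: a supermartingale.* For $w\ge W_0$, let

$$
\varphi(w)=\exp\Bigl(-\int_{W_0}^w\frac{dz}{\min\{z,W_1\}}\Bigr).
$$

Both $W_0$ and $W_1$ tend to infinity. So $\varphi'$ changes by a factor $1+o(1)$ over any interval of bounded length, uniformly. The jumps of $W$ are bounded, and the downward ones have rate at most $C\mathcal D$. By Step 1 and (14), in regular states transfers do not raise $\varphi(W)$, and its drift is at most

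$$
(1-o(1))\,\varphi'(W)\,\mathcal D\le-s_n\,\varphi(W)
$$

for a deterministic sequence $s_n\to s$. Hence $e^{s_n(t-\sqrt\ell)}\varphi(W(t))$, started at time $\sqrt\ell$ and set to zero once regularity fails, is a nonnegative supermartingale. Its initial value is at most 1.

In regular states $W\le C\kappa n$, so

$$
-\log\varphi(W)\le\log(C\kappa n/W_0)+C\kappa n/W_1=\ell+O(\kappa^2)=\ell+o(\ell).
$$

The probability of staying regular until time $u\ell$ is therefore at most $\exp\{-(su-1)\ell+o(\ell)\}$, which tends to zero. ∎

### 5.3. Proofs of Theorems 3 and 5

**Proof of Theorem 3.** Choose $u''\in(1/\gamma,u)$. Choose $T_1$ so that $\frac12\Delta(T_1-2)>C+1$, with $C$ from Lemma 5. By Lemma 6, with probability tending to one, $\Omega_n$ holds and the mode is full at some time in $[T_1,u''\ell]$.

That full period either has lasted since time 2, or began after time 2 with $K\ge\kappa n$. In both cases Lemma 5 shows that it does not end by time $u'\ell$, and that $K\ge\kappa n/2$ on $[u\ell,u'\ell]$. Since $(u-u'')\ell\to\infty$, Lemma 4(iii) gives the bound on the abandonment rate.

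For $u\le1/\gamma$, (6) follows from Theorem 1. Otherwise take $u_1\in(1/\gamma,u)$. Theorem 1 gives $G(u_1\ell)\ge-Cn\varepsilon\ell$. By the first part and flow balance, the expected number of completions in $(u_1\ell,u\ell]$ is at least $(r^*-o(1))(u-u_1)n\ell$. Under no sharing it is at most $r^0(u-u_1)n\ell+Cn$. Let $u_1\downarrow1/\gamma$. ∎

**Proof of Theorem 5.** On $\Omega_n$, by (12) and Lemma 4(i), $K$ falls by at most $C(1+T)n$ over any subinterval of $[0,T]$. Since $\kappa\to\infty$, the mode stays full. Apply Lemma 4(iii) with $\tau=2$, and enlarge $C$ to cover $t\le2$. ∎

**Remark 2.** The exponent $\bar\gamma$ in Theorem 2 cannot be lowered in any network. Take a link $(k,j)$ attaining $\bar\gamma$, overload only system $k$, and let $\rho_k$ be large. Then $\gamma$ is arbitrarily close to $\bar\gamma$, and (6) contradicts any smaller exponent.

## 6. No Harmless Control Responds Faster

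We now prove Theorem 4. Flooding alone gives only $\bar\gamma$. To reach $\gamma$, we also drain overloaded systems and average over an exponential ending time. The parameters are chosen so that every link then loses throughput.

**Lemma 7.** *Assume (5), let $\lambda$ be a uniform incident, and let $s>\gamma$ be close enough to $\gamma$. For large $n$, every $\varepsilon$-harmless control satisfies*

$$
\sum_a\int_0^\infty e^{-st}y_a(t)\,dt\le Cn\varepsilon\ell .
$$

*If no link enters an overloaded pool, weak harmlessness suffices.*

*Proof.* A hat denotes the Laplace transform at $s$.

*Step 1: a common price.* Let $a^*=(k^*,j^*)$ attain $\gamma$ in (3), and put

$$
v=R_{a^*}\frac{\gamma}{\gamma+\mu_{a^*}}=1-\frac1{\rho_{k^*}}\,\frac{\gamma}{\gamma+\theta_{k^*}}\in(0,1).
$$

For each link $(k,j)\in\mathcal E^*$, the left side of (2), evaluated at $\gamma$ with $h=1/\rho_k$, is at least 1. By (U2) we may apply this to the links $(k^*,j)$ and $(k,j^*)$. This gives, for all $a\in\mathcal E^*$ and $k\in\mathcal O$,

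$$
v\le\frac{R_a\gamma}{\gamma+\mu_a},\qquad1-v\le\frac{\gamma}{\rho_k(\gamma+\theta_k)} .
$$

By (U1) and (U2), $\mu_{a^*}\le\mu_k$ for all $k\in\mathcal O$, so $v>\gamma/(\gamma+\mu_k)$. For $s>\gamma$ close to $\gamma$, it follows that for all $a\in\mathcal E^*$ and $k\in\mathcal O$,

$$
\frac{s}{s+\mu_k}<v<\frac{R_as}{s+\mu_a},\qquad\pi_k\equiv\frac{(1-v)(s+\theta_k)}{s}<\frac1{\rho_k}. \tag{15}
$$

*Step 2: the gain before the ending.* Let $x_i(t)$ solve the equation of Lemma 1(c) with $x_i(0)=0$. It increases to $n\bar x_i$.

Let $j\in\mathcal U$. By (U1), a class-$j$ customer completes service at rate at most $\mu_j$, wherever it is. The expected number of class-$j$ completions by time $t$ is therefore at most the infinite-server value $\mu_j\int_0^tx_j$. Under no sharing, (8) gives $EQ_j^0\le C$, and

$$
\frac{d}{dt}EX_j^0=n\lambda_j-\mu_jEX_j^0+(\mu_j-\theta_j)EQ_j^0 .
$$

Hence $|EX_j^0-x_j|\le C$ and $EZ_j^0\ge x_j-C$. So class $j$ contributes at most $Ct$ to $G(t)$.

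For $k\in\mathcal O$, put $\iota_k=EZ_k^0-EZ_k$ and $\nu_k=E(Q_k+Z_k-X_k^0)$. Then

$$
G(t)\le\sum_{k\in\mathcal O}\int_0^t\Bigl(-\mu_k\iota_k+\sum_{\mathrm{out}(k)}\mu_ay_a\Bigr)+Ct . \tag{16}
$$

The expected number of transfers on link $a$ by time $t$ is $y_a(t)+\mu_a\int_0^ty_a$. Also $EQ_k-EQ_k^0=\nu_k+\iota_k$. Flow balance therefore gives

$$
(s+\theta_k)\hat\nu_k=(\mu_k-\theta_k)\hat\iota_k-\sum_{\mathrm{out}(k)}(s+\mu_a)\hat y_a . \tag{17}
$$

We also have

$$
\hat\iota_k\ge\sum_{\mathrm{in}(k)}\hat y_a-Cn\varepsilon\ell . \tag{18}
$$

Indeed, $x_k(t)\ge M_k+cn$ after a fixed time $T_0$, and then (8) gives $\iota_k\ge\sum_{\mathrm{in}(k)}y_a-C$. On $[0,T_0]$, Theorem 2 gives $y_a\le Cn\varepsilon\ell$. Finally $\int_0^t\iota_k\ge0$ for all $t$ by Lemma 1(a), so integration by parts gives $\int_0^{T_0}e^{-st}\iota_k(t)\,dt\ge0$.

*Step 3: the ending.* For $k\in\mathcal O$ let $p_k(t)=h_k(\lceil x_k(t)\rceil)$. Then $p_k(t)\ge1/\rho_k-O(1/n)$, which exceeds $\pi_k$ for large $n$.

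The function $H_k$ is concave, with second differences at most $C/n$ in absolute value. It lies below its supporting line of slope $p_k(t)$ at $\lceil x_k(t)\rceil$, and the gap at distance $z$ is at most $Cz^2/n$. By Lemma 1(c),

$$
EH_k(X_k(t))-EH_k(X_k^0(t))\le p_k(t)\Bigl(\nu_k(t)+\sum_{\mathrm{in}(k)}y_a(t)\Bigr)+C . \tag{19}
$$

At time $t$, cut the links and flood every underloaded system. Independently for each $k\in\mathcal O$, drain system $k$ with probability $\pi_k/p_k(t)$ and flood it otherwise. The cut serves only to prevent transfers into drained systems, so it can be omitted if no link enters $\mathcal O$.

Apply harmlessness at time $t+T_\varepsilon$, together with Lemma 2 and (19). Dropping the nonpositive terms from flooded systems in $\mathcal O$, we obtain

$$
-Cn\varepsilon(t+\ell)\le G(t)+\sum_{k\in\mathcal O}\pi_k\Bigl(\nu_k(t)+\sum_{\mathrm{in}(k)}y_a(t)\Bigr)-\sum_{j\in\mathcal U}\sum_{\mathrm{in}(j)}(R_a-1)y_a(t). \tag{20}
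$$

*Step 4: every link loses.* Multiply (20) by $se^{-st}$ and integrate. Substitute (16), (17) and $s\pi_k=(1-v)(s+\theta_k)$. The coefficient of $\hat\iota_k$ is $-(v\mu_k+(1-v)\theta_k)<0$, so we may also substitute (18). The result is

$$
-Cn\varepsilon\ell\le\sum_a\chi_a\hat y_a,
$$

where, for $a=(k,j)$,

$$
\chi_a=\begin{cases}
v(s+\mu_a)-sR_a,&k\in\mathcal O,\ j\in\mathcal U,\\
v(\mu_a-\mu_j),&k\in\mathcal O,\ j\in\mathcal O,\\
s-v(s+\mu_j),&k\in\mathcal U,\ j\in\mathcal O,\\
-s(R_a-1),&k\in\mathcal U,\ j\in\mathcal U .
\end{cases}
$$

By (15) and $R_a>1$, every $\chi_a$ is a strictly negative constant. ∎

**Proof of Theorem 4.** Let $u<1/\gamma$, and take $s\in(\gamma,1/u)$ as in Lemma 7. By harmlessness, (9) and Lemma 7,

$$
-Cn\varepsilon\ell\le G(u\ell)\le Ce^{su\ell}\sum_a\hat y_a\le Cn\ell\,\varepsilon^{1-su}=o(n).
$$

Now let $u\ge1/\gamma$, and take $u_1<1/\gamma$. Every customer leaves at rate at least $c_0$, so expected head counts are at most $Cn$ under any control. The time averages of $EZ_i/n$ and $EY_a/n$ over $(u_1\ell,u\ell]$ are therefore feasible in (1) with $\lambda$ replaced by $\lambda+O(1/\ell)$.

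So the expected number of completions in this interval is at most $r^*(u-u_1)n\ell+O(n)$. Under no sharing it is $(r^0+o(1))(u-u_1)n\ell$, by Lemma 1(c). Letting $u_1\uparrow1/\gamma$ proves (7).

For arbitrary incidents and weakly harmless controls, use Theorem 2 in place of Lemma 7. ∎

## 7. A Numerical Example

Take the X model with $\mu_1=\mu_2=1$, $\theta_1=0.5$ and $\rho_1=1.4$, as in [12, §7], and let $\rho_2<1$. Both links have rate $\mu_a$. The table evaluates (3) for the three sharing rates used in [12]. The last column is the increase in the leading term $\gamma^{-1}\log(1/\varepsilon)$ when $\varepsilon$ is divided by ten, in mean service times.

| $\mu_a$ | $\gamma$ | $\bar\gamma$ | $\gamma^{-1}\log10$ |
|---|---|---|---|
| 0.8 | 0.700 | 3.200 | 3.3 |
| 0.5 | 0.292 | 0.500 | 7.9 |
| 0.1 | 0.0109 | 0.0111 | 211 |

With mild inefficiency, a much stronger guarantee costs only a few service times. The last row has the sharing rate for which [12] observed severe collapse, and there every harmless control is very slow. These are asymptotic coefficients. We have not optimized the lower-order terms, which depend on the choice of $\kappa$.

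## 8. Conclusions

In a Markovian network with inefficient sharing and fixed staffing, the loss of throughput relative to no sharing can be held below $\varepsilon$ per arrival for all arrival sequences at once. The price is a delay of order $\log(1/\varepsilon)$ in responding to an incident. For uniform incidents the smallest delay is asymptotically $\gamma^{-1}\log(1/\varepsilon)$. Once the response is complete, recovery from a change of load is rapid.

Several questions remain open. For incidents that are not uniform, we have shown only that the best exponent lies between $\gamma$ and $\bar\gamma$. The same is true when cuts are excluded and links enter overloaded pools, since a control may then repair some damage by sharing in the reverse direction. It also remains to treat the response time when some system is exactly critical, time-varying staffing, and the convex holding costs of [10].
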